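# How Training Settles on a Geometry: The o-Minimal Gradient Conjecture and the Terminal Phase of Multi-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Theories of Neural Collapse describe the geometry reached at the end of training, and so presuppose that the normalized parameters have a limit. Existing proofs of this for deep networks need homogeneity or near-homogeneity, together with a loss that tends to zero. They exclude multi-label training with the pick-all-labels loss. We remove both hypotheses. For every locally Lipschitz function definable in an o-minimal structure, we prove that the radial projections of all gradient trajectories have uniformly bounded length. This establishes Thom's gradient conjecture in every o-minimal structure, at finite points and at infinity. Hence gradient flow on any standard architecture, with any labels, either converges or diverges along a single direction. For homogeneous multi-label networks in the terminal phase, we identify that direction as a sequentially stationary point of a max-margin problem in which the labels of each sample are tied. For unconstrained features, we derive classifier centering and label-set collapse from the dynamics, under arbitrary imbalance and correlation.

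## 1. Introduction

Late in training, the last layer of a classifier approaches a rigid configuration known as Neural Collapse (NC) (Papyan et al., 2020). Without weight decay, cross-entropy drives the weights to infinity. NC is then a statement about the limit of *normalized* features and classifiers.

One line of research studies this geometry through minimizers of the regularized unconstrained features model (UFM). Li et al. (2024) treated balanced multi-label data with the pick-all-labels (PAL) loss. Ma et al. (2026) considered imbalanced and correlated labels, and left the training dynamics as an open direction.

A second line studies the dynamics directly. For homogeneous networks that separate single-label data, Lyu and Li (2020) showed that limit directions are KKT points of a margin problem. Ji and Telgarsky (2020) proved, for binary classification, that the direction converges.

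Multi-label learning falls outside these theorems. The PAL loss approaches its positive infimum only if the logits of each sample's labels become equal while all other logits fall away. Scaling up the weights magnifies any error in those equalities, so it can increase the loss. Even the existence of a terminal geometry therefore needs a new argument.

Behind this question lies a classical problem. Thom conjectured that a convergent gradient trajectory approaches its limit from a definite direction. Kurdyka, Mostowski and Parusiński (2000) proved this for analytic functions. Kurdyka and Parusiński (2006) extended it to polynomially bounded o-minimal structures, and to arbitrary ones in the plane. Polynomial boundedness excludes the exponential function, and with it cross-entropy. To our knowledge, the general case has remained open.

**Our Contributions.**

- **The o-minimal gradient conjecture.** We prove it in all dimensions, at finite points and at infinity, for nonsmooth functions, with one length bound for all trajectories (Theorem 4.1).
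- **Directional convergence for all definable networks.** No condition on homogeneity, separability, labels or initialization is needed (Corollary 4.2).
- **The implicit bias of multi-label training.** We identify the limit for deep homogeneous networks with arbitrary label sets (Theorem 4.3).
- **Collapse from the dynamics.** In the unregularized UFM, an explicit condition on the initialization yields centering and label-set collapse. The limit is globally optimal whenever its classifier has rank $K-1$ (Theorem 4.4).

## 2. Related Works

**Neural Collapse at minimizers.** Balanced classes are analyzed by Zhu et al. (2021), and imbalanced classes by Fang et al. (2021) and Thrampoulidis et al. (2022). Zhao et al. (2024) obtain a margin problem with tied logits as the vanishing-regularization limit of next-token prediction. They use that limit as a heuristic substitute for gradient descent.

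**Implicit bias.** Linear models are understood on separable data (Soudry et al., 2018), on nonseparable data (Ji and Telgarsky, 2019), and with sparse soft labels (Thrampoulidis, 2024). Cai et al. (2025) treat near-homogeneous networks under a strong separability condition. For the single-label UFM, Ji et al. (2022) obtain KKT limits, and Garrod et al. (2025) prove convergence to NC from Hadamard initializations.

**Gradient trajectories.** Bounded trajectories of definable functions have finite length (Kurdyka, 1998). Grandjean (2007) proved convergence of directions at infinity for semialgebraic functions. Some tameness hypothesis is necessary, since even convex functions can have spiralling trajectories (Daniilidis et al., 2022). We borrow the radial–spherical splitting and the use of definable test curves from Kurdyka, Mostowski and Parusiński. Selecting points of least gradient is the talweg method of D'Acunto and Kurdyka (2006). Our additions are a two-point comparison of radial derivatives and a reduction to an area bound in the plane.

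## 3. Problem Setting

### 3.1 Basic Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm. The symbol $\partial$ denotes Clarke's subdifferential or generalized Jacobian. A *trajectory* of $f$ is a locally absolutely continuous curve with $\dot\theta\in-\partial f(\theta)$ almost everywhere.

**Data and loss.** Sample $i\in[N]$ has a label set $S_i\subset[K]$ of size $m_i$, with $1\le m_i\le K-1$. Its logits are $z_i(\theta)\in\mathbb R^K$, where $\theta\in\mathbb R^n$. Define the gaps
$$q_{ik}=\frac1{m_i}\sum_{j\in S_i}z_{ij}-z_{ik},\qquad q_{\min}=\min_{i,\;k\notin S_i}q_{ik}.$$
The PAL loss $-\sum_{k\in S_i}\log\operatorname{softmax}(z_i)_k$ has infimum $m_i\log m_i$ over all logits. Subtracting this constant and averaging gives the excess risk
$$\mathcal E(\theta)=\frac1N\sum_{i=1}^N m_i\log\Big(\frac1{m_i}\sum_{k=1}^K e^{-q_{ik}(\theta)}\Big)>0. \tag{1}$$

**The tied margin problem.** Consider
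$$\min_\theta\ \tfrac12|\theta|^2\quad\text{subject to}\quad q_{ik}(\theta)=0\ \ (k\in S_i),\qquad q_{ik}(\theta)\ge1\ \ (k\notin S_i). \tag{2}$$
Following the approximate KKT condition of Andreani et al. (2011), call a feasible $\theta^*$ *sequentially stationary* if there are $\theta_j\to\theta^*$, $J_j\in\partial q(\theta_j)$ and $\lambda^j\in\mathbb R^{NK}$ such that:

- $J_j^\top\lambda^j\to\theta^*$, and $\sum_{k\in S_i}\lambda^j_{ik}=0$ for every $i$;
- for $k\notin S_i$, we have $\lambda^j_{ik}\to\lambda_{ik}\in[0,\infty)$, with $\lambda_{ik}=0$ whenever $q_{ik}(\theta^*)>1$.

It is a *KKT point* if the sequences can be taken constant. The ties are *regular* at $\theta^*$ if $J^\top\lambda\ne0$ for every $J\in\partial q(\theta^*)$ and every nonzero $\lambda$ that is supported on $\{(i,k):k\in S_i\}$ and sums to zero for each $i$.

### 3.2 Assumptions

An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. Its members, and maps whose graphs are members, are called *definable*.

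**Assumption 3.1 (Definability).** The objective is locally Lipschitz and definable in some o-minimal structure.

**Remark.** This covers the usual losses composed with networks built from affine maps, ReLU, GELU, sigmoid, softmax attention, residual connections, and normalization with a positive stabilizing constant (Wilkie, 1996; Speissegger, 1999).

**Assumption 3.2 (Homogeneity).** The maps $z_i$ are locally Lipschitz and semialgebraic. For some integer $L\ge1$, they satisfy $z_i(s\theta)=s^Lz_i(\theta)$ for all $s>0$.

**Remark.** Assumption 3.2 is used only to identify the limit. It holds for bias-free ReLU networks and for the UFM. Neither assumption restricts the label distribution. In particular, we do not need the spectral condition $\kappa_m>0$ of Ma et al. (2026).

## 4. Main Results

**Theorem 4.1 (The o-minimal gradient conjecture).** *Let $\Omega\subset\mathbb R^n\setminus\{0\}$ be open, and let $f:\Omega\to\mathbb R$ be locally Lipschitz and definable. There is $C_f<\infty$ such that every trajectory $\theta:[0,t_\infty)\to\Omega$, with $t_\infty\le\infty$, satisfies*
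$$\int_0^{t_\infty}\Big|\frac{d}{dt}\frac{\theta(t)}{|\theta(t)|}\Big|\,dt\le C_f .$$
*In particular, $\theta(t)/|\theta(t)|$ converges as $t\to t_\infty$. Moreover, $|\theta(t)|$ converges in $[0,\infty]$.*

Placing the origin at the limit of a convergent trajectory gives Thom's statement. The case $|\theta|\to\infty$ is the one relevant to classification.

**Corollary 4.2 (Directional convergence).** *Under Assumption 3.1, every trajectory $\theta:[0,\infty)\to\mathbb R^n$ either converges, or satisfies $|\theta(t)|\to\infty$ with $\theta(t)/|\theta(t)|$ convergent.*

The next theorem describes the limit for multi-label training.

**Theorem 4.3 (Terminal phase of homogeneous networks).** *Under Assumption 3.2, there are $\varepsilon_0,p>0$, depending only on the network and the data, with the following property. Every trajectory of $\mathcal E$ on $[0,\infty)$ that meets*
$$\mathcal T=\{\theta\ne0:\ \mathcal E(\theta)<\min(\varepsilon_0,|\theta|^{-p})\}$$
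*remains in $\mathcal T$ and satisfies:*

1. ***Fitting.*** *$\mathcal E(\theta(t))=O(1/t)$ and $|\theta(t)|\to\infty$.*
2. ***Convergence.*** *$\theta/|\theta|\to\bar\theta$ and $\log(1/\mathcal E)/|\theta|^L\to\gamma=q_{\min}(\bar\theta)>0$.*
3. ***Stationarity.*** *$\theta^*=\gamma^{-1/L}\bar\theta$ is feasible and sequentially stationary for (2). It is a KKT point if the ties are regular at $\theta^*$.*

**Remark.** The region $\mathcal T$ plays the role of the separability threshold of Lyu and Li (2020). It contains all large multiples of every feasible point of (2). Section 5 shows that neither its dependence on $|\theta|$ nor the regularity condition can be dropped.

In the UFM, $\theta=(W,H)\in\mathbb R^{K\times d}\times\mathbb R^{d\times N}$ and $z_i=Wh_i$. Let $\Pi=I-\frac1K\mathbf 1\mathbf 1^\top$.

**Theorem 4.4 (Multi-label collapse from the dynamics).** *Suppose that $W^\top\Pi W-HH^\top$ has $K-1$ positive eigenvalues at initialization. For any label sets, the UFM trajectory enters $\mathcal T$. Its rescaled limit $(W^*,H^*)$ satisfies:*

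1. ***Centering and balance.*** *$\Pi W^*=W^*$ and $W^{*\top}W^*=H^*H^{*\top}$.*
2. ***Label-set collapse.*** *$h_i^*=h_{i'}^*$ whenever $S_i=S_{i'}$.*
3. ***Optimality.*** *If $\operatorname{rank}W^*=K-1$, then $(W^*,H^*)$ is a global solution of (2).*

**Remark.** The initial condition holds if $\Pi W(0)$ has rank $K-1$ and $H(0)$ is small enough. By Sylvester's law of inertia, it also holds for almost every initialization when $d\ge N+K-1$. Centering and collapse are the dynamical counterparts of the first two properties that Ma et al. (2026) derive for regularized minimizers.

All four results are proved in Appendix B.

## 5. Examples

Take $K=3$, one sample with $S=\{1,2\}$, and $\theta=(x,y)$.

**Small excess risk is not enough.** Let $z=(y^2,-y^2,-xy)$. Then $\mathcal E\to0$ along $y=x^{-1/2}$ as $x\to\infty$. However, the tie forces $y=0$, so (2) is infeasible. No threshold on $\mathcal E$ alone can imply the conclusions of Theorem 4.3.

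**The KKT conditions can fail.** Let $z=(y^2,-y^2,-x^2-xy)$. The feasible set is $\{y=0,\ |x|\ge1\}$, so every trajectory that meets $\mathcal T$ has $\theta^*=\pm(1,0)$. The gradients of the ties vanish there, and the gradient of the margin is $\pm(2,1)$. Thus $\theta^*$ solves (2) but is not a KKT point.

## 6. Conclusion and Future Perspectives

### 6.1 Summary of Key Contributions

Directional convergence of gradient flow follows from definability alone. In homogeneous multi-label networks that reach the terminal phase, the limit is governed by the tied margin problem, whatever the imbalance or correlation of the labels.

### 6.2 Limitations and Future Work

The results concern continuous time, and the constants are not explicit. Theorem 4.1 controls the direction of the whole parameter vector. It does not give convergence of the direction of the velocity, or of a block whose norm is $o(|\theta|)$. Theorem 4.4 leaves open whether rank-deficient multi-label limits are globally optimal.

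## References

- Andreani, R., Haeser, G., Martínez, J. M. (2011). On sequential optimality conditions for smooth constrained optimization. *Optimization* 60.
- Cai, Y., Zhou, K., Wu, J., Mei, S., Lindsey, M., Bartlett, P. (2025). Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*.
- Clarke, F. H. (1983). *Optimization and Nonsmooth Analysis*. Wiley.
- D'Acunto, D., Kurdyka, K. (2006). Bounds for gradient trajectories and geodesic diameter of real algebraic sets. *Bull. London Math. Soc.* 38.
- Daniilidis, A., Haddou, M., Ley, O. (2022). A convex function satisfying the Łojasiewicz inequality but failing the gradient conjecture both at zero and infinity. *Bull. London Math. Soc.* 54.
- Davis, D., Drusvyatskiy, D., Kakade, S., Lee, J. D. (2020). Stochastic subgradient method converges on tame functions. *Found. Comput. Math.* 20.
- van den Dries, L. (1998). *Tame Topology and O-minimal Structures*. Cambridge University Press.
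- van den Dries, L., Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Math. J.* 84.
- Fang, C., He, H., Long, Q., Su, W. J. (2021). Exploring deep neural networks via layer-peeled model: Minority collapse in imbalanced training. *PNAS* 118.
- Garrod, C., Keating, J. P., Thrampoulidis, C. (2025). Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006.
- Grandjean, V. (2007). On the limit set at infinity of a gradient trajectory of a semialgebraic function. *J. Differential Equations* 233.
- Ji, W., Lu, Y., Zhang, Y., Deng, Z., Su, W. J. (2022). An unconstrained layer-peeled perspective on neural collapse. *ICLR*.
- Ji, Z., Telgarsky, M. (2019). The implicit bias of gradient descent on nonseparable data. *COLT*.
- Ji, Z., Telgarsky, M. (2020). Directional convergence and alignment in deep learning. *NeurIPS*.
- Kurdyka, K. (1998). On gradients of functions definable in o-minimal structures. *Ann. Inst. Fourier* 48.
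- Kurdyka, K., Mostowski, T., Parusiński, A. (2000). Proof of the gradient conjecture of R. Thom. *Ann. of Math.* 152.
- Kurdyka, K., Parusiński, A. (2006). Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43.
- Li, P., Li, X., Wang, Y., Qu, Q. (2024). Neural collapse in multi-label learning with pick-all-label loss. *ICML*.
- Lyu, K., Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*.
- Ma, X., Yang, Y., Li, S., Hui, X. (2026). How label imbalance shapes geometry: A general spectral analysis of multi-label neural collapse. arXiv:2605.01897.
- Min, H., Tarmoun, S., Vidal, R., Mallada, E. (2021). On the explicit role of initialization on the convergence and implicit bias of overparametrized linear networks. *ICML*.
- Papyan, V., Han, X. Y., Donoho, D. L. (2020). Prevalence of neural collapse during the terminal phase of deep learning training. *PNAS* 117.
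- Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., Srebro, N. (2018). The implicit bias of gradient descent on separable data. *JMLR* 19.
- Speissegger, P. (1999). The Pfaffian closure of an o-minimal structure. *J. Reine Angew. Math.* 508.
- Thrampoulidis, C. (2024). Implicit optimization bias of next-token prediction in linear models. *NeurIPS*.
- Thrampoulidis, C., Kini, G. R., Vakilian, V., Behnia, T. (2022). Imbalance trouble: Revisiting neural-collapse geometry. *NeurIPS*.
- Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.* 9.
- Zhao, Y., Behnia, T., Vakilian, V., Thrampoulidis, C. (2024). Implicit geometry of next-token prediction: From language sparsity patterns to model representations. arXiv:2408.15417.
- Zhu, Z., Ding, T., Zhou, J., Li, X., You, C., Sulam, J., Qu, Q. (2021). A geometric analysis of neural collapse with unconstrained features. *NeurIPS*.

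## Appendix A. Proof Sketches

**(I) Theorem 4.1.** We record only the value of $f$ and the logarithm of the radius. This maps the trajectory to a planar curve that is monotone in one coordinate.

Points with the same image have almost the same radial derivative (Lemma C.2). Choosing one point of nearly least weighted gradient over each image point therefore gives a planar 1-form that dominates the spherical speed, up to an integrable error.

This form equals $\sum_l\beta_l\,d\xi_{0,l}$ for bounded definable functions $\beta_l$ and $\xi_{0,l}$. Its exterior derivative has bounded total mass by the area formula. A monotone curve cannot wind, so Green's formula bounds the integral of the form along it (Lemma C.3).

**(II) Theorems 4.3 and 4.4.** Split $\mathcal E$ into a tie error and a separation error. The tie error is definable in a polynomially bounded structure. It follows that, in $\mathcal T$, either the tie error is negligible or the gradient is very large (Lemma C.5). In both cases a smoothed margin of Lyu–Li type is nondecreasing. Theorem 4.1 supplies the limit, together with times at which the velocity is almost radial. These times yield the multipliers.

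## Appendix B. Proofs of the Main Results

Throughout, $C$ is a positive constant that may change from line to line.

### B.1 Proof of Theorem 4.1 and Corollary 4.2

Replace $f$ by $-f$, so that $\dot\theta\in\partial f(\theta)$. A *state* is a pair $(\theta,v)$ with $\theta\in\Omega$ and $v\in\partial f(\theta)$. The states form a definable set. Attach to each state the quantities
$$c=f(\theta),\qquad \tau=\log|\theta|,\qquad \xi=\theta/|\theta|,\qquad a=\langle v,\theta\rangle,\qquad b=|\theta|v-a\xi .$$
We say that the state lies *over* $(c,\tau)$. By Lemma D.3, along any locally absolutely continuous curve in $\Omega$ and for any choice of subgradients,
$$c'=a\tau'+\langle b,\xi'\rangle\quad\text{almost everywhere.} \tag{3}$$

It suffices to bound the spherical length over compact time intervals by a constant depending only on $f$. Take $v=d\theta/dt$ and change time by $ds=dt/|\theta|^2$. With dots now denoting $d/ds$,
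$$\dot\tau=a,\qquad \dot\xi=b,\qquad \dot c=a^2+|b|^2. \tag{4}$$
We must bound $\int|b|\,ds$.

Let $\tau_1$ and $\omega$ be given by Lemma C.2. Since $\omega$ is monotone and integrable on each half-line, its suprema over consecutive unit intervals are summable. Lemma C.1 therefore gives
$$\int_{\{|\tau|\le\tau_1\}}|b|\,ds\le C,\qquad \int_{\{|\tau|\ge\tau_1\}}\omega(\tau)|a|\,ds\le C. \tag{5}$$

**Reference states.** For $\eta>0$, let $E_\eta$ be the set of pairs $(c,\tau)$ with $\tau_1\le|\tau|\le1/\eta$ over which some state lies. On $E_\eta$ put
$$\varrho=\eta+\inf\{|b|+\omega(\tau)|a|:\ \text{states over }(c,\tau)\}.$$
Choose, definably in $(\eta,c,\tau)$, a state over $(c,\tau)$ whose quantities $\xi_0,a_0,b_0$ satisfy $|b_0|+\omega|a_0|\le\varrho$. Every state over the same point then satisfies
$$|b_0|+\omega|a_0|\le\varrho\le|b|+\omega|a|+\eta,\qquad |a-a_0|\le\omega(|b|+|b_0|). \tag{6}$$
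The last inequality is Lemma C.2.

**A pointwise inequality.** We claim that, at almost every time with $(c,\tau)\in E_\eta$,
$$\frac{|b|^2}{3|b|+2\eta}-3\omega|a|\ \le\ \frac{\dot c-a_0\dot\tau}{\varrho}. \tag{7}$$
By (4) and (6),
$$\frac{\dot c-a_0\dot\tau}{\varrho}=\frac{|b|^2+a(a-a_0)}{\varrho}\ \ge\ \frac{|b|\,(|b|-\omega|a|)}{\varrho}-\omega|a|. \tag{8}$$

Suppose first that $|b|\ge2\omega|a|$. The numerator of the last fraction is at least $|b|^2/2$, and $2\varrho\le3|b|+2\eta$. This gives (7).

Suppose next that $|b|<2\omega|a|$. Since $\omega\le\frac12$, (6) gives
$$\omega|a|\le\omega|a_0|+\omega^2|b_0|+\omega^2|b|\le\varrho+\tfrac12\omega|a|,$$
so $\omega|a|\le2\varrho$. The last fraction in (8) is then at least $-(\omega a)^2/(4\varrho)\ge-\frac12\omega|a|$. Thus the right side of (7) is at least $-\frac32\omega|a|$. Its left side is at most $(\frac23-3)\omega|a|$, so (7) holds again.

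**Integration.** The left side of (7) is bounded on the compact time interval. Lemma C.3 and (5) yield
$$\int_{\{\tau_1\le|\tau|\le1/\eta\}}\frac{|b|^2}{3|b|+2\eta}\,ds\le C,$$
where $C$ is independent of $\eta$, the trajectory and the interval. Let $\eta\downarrow0$ and use monotone convergence. Together with the first bound in (5), this proves $\int|b|\,ds\le C_f$.

If $\tau$ had no limit in $[-\infty,\infty]$, it would cross a fixed interval infinitely often. This contradicts Lemma C.1, and the theorem follows.

For the corollary, note that $\frac d{dt}f(\theta)=|d\theta/dt|^2$. A trajectory is therefore constant between any two visits to the origin, so it is eventually zero or eventually nonzero. In the second case, apply the theorem on $\mathbb R^n\setminus\{0\}$. ∎

### B.2 Proof of Theorem 4.3

We return to the original time. Write $r=|\theta|$, $F=\log(1/\mathcal E)$ and $\dot\theta=-v$, where $v\in\partial\mathcal E(\theta)$. Take $\varepsilon_0,p,C_1$ from Lemma C.5, and put $F_1=F-C_1$. While the trajectory is in $\mathcal T$, that lemma gives $r|v|\ge LF_1\mathcal E$ and $LF_1\ge p$. Since $\dot F=|v|^2/\mathcal E$,
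$$\frac d{dt}\log r\le\frac{|v|}r\le\frac{\dot F}{LF_1}\le\frac{\dot F}p .$$
Hence $F$, $F-p\log r$ and $F_1/r^L$ are nondecreasing. Monotonicity of the first two keeps the trajectory in $\mathcal T$. The third is bounded by Lemma C.4, so it increases from some $\gamma_0>0$ to a finite limit $\gamma$.

Since $1\le r\le r^L\le F_1/\gamma_0$, we have $|v|\ge L\gamma_0\mathcal E$. Thus $\dot{\mathcal E}\le-L^2\gamma_0^2\mathcal E^2$, and $\mathcal E=O(1/t)$. Lemma C.4 now forces $r\to\infty$.

By Theorem 4.1, $\xi=\theta/r$ has finite length and a limit $\bar\theta$. For $k\in S_i$ the gap $q_{ik}$ stays bounded, so $q_{ik}(\bar\theta)=0$.

Because $\int|\dot\xi|<\infty$ and $\log r\to\infty$, there are times $t_j\to\infty$ at which $\dot\theta=-v_j\in-\partial\mathcal E(\theta)$ and $|\dot\xi|<j^{-1}\frac d{dt}\log r$. Consequently
$$-v_j/|v_j|\to\bar\theta .$$
At these times Lemma C.4 gives $r|v_j|\le-2\langle v_j,\theta\rangle\le Cr^L\mathcal E$. For large $j$, Lemma C.5(a) shows that the tie error $T$ is at most $r^{-L}\mathcal E$. By Lemma C.4(a), $F=q_{\min}+O(1)$ at $t_j$. Dividing by $r^L$ gives $q_{\min}(\bar\theta)=\gamma$, so $\theta^*$ is feasible.

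By Lemma D.3, $-v_j=\tilde J_j^\top\pi^j$ with $\tilde J_j\in\partial q(\theta(t_j))$ and $\pi^j=-\nabla_q\mathcal E$. Since $\sum_{k\in S_i}q_{ik}\equiv0$, we may subtract from the entries $(\pi^j_{ik})_{k\in S_i}$ their mean without changing this identity. Put
$$\rho_j=\gamma^{1/L}r(t_j),\qquad \theta_j=\frac{\theta(t_j)}{\rho_j},\qquad J_j=\frac{\tilde J_j}{\rho_j^{L-1}},\qquad \lambda^j=\frac{|\theta^*|\rho_j^{L-1}}{|v_j|}\,\pi^j. \tag{9}$$
Then $\theta_j\to\theta^*$, $J_j\in\partial q(\theta_j)$ and $J_j^\top\lambda^j\to\theta^*$.

At $t_j$ we also have $|v_j|\ge LF_1\mathcal E/r\ge r^{L-1}e^{-q_{\min}}/C$. For $k\notin S_i$ this gives
$$0\le\lambda^j_{ik}\le C\exp\big(-(q_{ik}-q_{\min})(\theta(t_j))\big).$$
These entries are bounded, and they tend to zero when $q_{ik}(\theta^*)>1$. Passing to a subsequence proves sequential stationarity.

Finally, suppose that the ties are regular. Along a subsequence, $J_j\to J\in\partial q(\theta^*)$. If $\lambda^j$ were unbounded, normalizing along a subsequence with $|\lambda^j|\to\infty$ would give a limit contradicting regularity. So $\lambda^j$ has a limit point, which is a KKT multiplier. ∎

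### B.3 Proof of Theorem 4.4

The flow is $\dot W=RH^\top$, $\dot H=W^\top R$. Column $i$ of $R$ is $(\mathbf 1_{S_i}-m_i\operatorname{softmax}(z_i))/N$. Since $\Pi R=R$, both $(I-\Pi)W$ and $\Delta=W^\top\Pi W-HH^\top$ are constant.

We use this conservation law as in Min et al. (2021). Let $\delta>0$ be the $(K-1)$-st largest eigenvalue of $\Delta$. From $W^\top\Pi W\succeq\Delta$ we get
$$|W^\top x|\ge\sqrt\delta\,|x|\qquad\text{for all }x\perp\mathbf 1\text{ and all times.} \tag{10}$$

**Entry into $\mathcal T$.** We have $\mathcal E=-\frac1N\sum_i\sum_{k\in S_i}\log(1-NR_{ki})$, so $|R|\ge\min(\mathcal E,1)/C$. By (10), $\dot{\mathcal E}\le-\delta|R|^2$. Hence $\mathcal E\le C/t$ and $q_{\min}\ge\log t-C$ for large $t$.

Lemma C.4(c) then gives $\frac d{dt}|\theta|^2\le C(\log t)/t$, so $|\theta|=O(\log t)$. The trajectory therefore enters $\mathcal T$, and Theorem 4.3 applies. Rescaling the two conserved quantities proves (1).

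**Collapse.** Let $S_i=S_{i'}=S$, and let $\bar w$ be the mean of the rows $w_k$ with $k\in S$. The $h_i$-block of $J_j^\top\lambda^j\to\theta^*$, for the sequences (9), reads
$$h_i^*=\lim_j\zeta_j+\sum_{k\notin S}\lambda_{ik}(\bar w^*-w_k^*).$$
Here $\zeta_j=W(t_j)^\top x_j$ for some $x_j\perp\mathbf 1$ supported on $S$.

The sequence $\zeta_j$ converges, so $x_j$ is bounded by (10). Therefore
$$\langle\zeta_j,h_{i'}(t_j)\rangle=-\sum_{k\in S}x_{j,k}\,q_{i'k}(\theta(t_j))$$
is bounded. Dividing by $\rho_j\to\infty$ shows that $\lim_j\zeta_j\perp h_{i'}^*$. It follows that
$$\langle h_i^*,h_{i'}^*\rangle=\sum_{k\notin S}\lambda_{ik}\,q_{i'k}(\theta^*)\ge\sum_{k\notin S}\lambda_{ik},$$
with equality when $i'=i$. Thus $\langle h_i^*,h_{i'}^*\rangle\ge|h_i^*|^2$. Adding the same inequality with $i$ and $i'$ exchanged gives $|h_i^*-h_{i'}^*|^2\le0$.

**Optimality.** If $\operatorname{rank}W^*=K-1$, then $W^{*\top}$ is injective on $\mathbf 1^\perp$. The $h_i$-blocks show that the ties are regular, so there is a KKT multiplier $\lambda$.

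Write $\sum_{i,k}\lambda_{ik}q_{ik}(W,H)=\langle\Lambda,WH\rangle$, where $\Pi\Lambda=\Lambda$. Stationarity says that $W^*=\Lambda H^{*\top}$ and $H^*=W^{*\top}\Lambda$. Hence $\Lambda\Lambda^\top W^*=W^*$, and so $\Lambda\Lambda^\top=\Pi$.

Thus $\Lambda$ has operator norm one, which is the standard dual certificate for the nuclear norm. Every feasible $(W,H)$ satisfies
$$\tfrac12(|W|^2+|H|^2)\ge\langle\Lambda,WH\rangle\ge\sum_i\sum_{k\notin S_i}\lambda_{ik}=\langle\Lambda,W^*H^*\rangle=\tfrac12(|W^*|^2+|H^*|^2).\qquad∎$$

## Appendix C. Technical Lemmas

Lemmas C.1–C.3 use the states and the identities (3)–(4) of Appendix B.1. The first lemma is the talweg estimate of D'Acunto and Kurdyka (2006), adapted to shells.

**Lemma C.1 (Length in a shell).** *There is $C$ such that, for every $j\in\mathbb R$ and every trajectory,*
$$\int_{\{j\le\tau\le j+1\}}\sqrt{a^2+|b|^2}\,ds\le C.$$

*Proof.* Put $\nu=\sqrt{a^2+|b|^2}$. For each value $c$ taken by $f$ on the shell, let $\mu(c)$ be the infimum of $\nu$ over states in the shell at that level. Choose such a state with $\nu\le\mu(c)+\eta$, definably in $(j,\eta,c)$. Call its coordinates $\hat\tau(c)$ and $\hat\xi(c)$.

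By (3), $1\le(\mu+\eta)\,|(\hat\tau',\hat\xi')|$ almost everywhere. Lemma D.2(a), applied to $(\hat\tau-j,\hat\xi)$, gives $\int dc/(\mu+\eta)\le C$ uniformly in $j$ and $\eta$. Along the trajectory, $c$ is nondecreasing and $\dot c=\nu^2$. Therefore
$$\int_{\{j\le\tau\le j+1\}}\frac{\nu^2}{\nu+\eta}\,ds\le\int\frac{dc}{\mu(c)+\eta}\le C.$$
Let $\eta\downarrow0$. ∎

**Lemma C.2 (Two-point comparison).** *There are $\tau_1>0$ and a definable function $\omega:\{|\tau|\ge\tau_1\}\to[0,\frac12]$, monotone and integrable on each half-line, such that any two states over the same $(c,\tau)$ with $|\tau|\ge\tau_1$ satisfy*
$$|a-\tilde a|\le\omega(\tau)\,(|b|+|\tilde b|).$$

*Proof.* Call $w\ge0$ admissible at $\tau$ if $|a-\tilde a|\le w(|b|+|\tilde b|)$ for all $c$ and all pairs of states over $(c,\tau)$. Let $\omega(\tau)$ be the minimum of $1$ and the infimum of the admissible numbers. This function is definable, and $\omega(\tau)$ is itself admissible whenever it is less than $1$.

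Consider $\tau\to+\infty$; the other end is identical. By Lemma D.1, $\omega$ is eventually monotone, and it is eventually zero or eventually positive. In the latter case choose definably, for each large $\tau$, two states over a common point $(c(\tau),\tau)$ with
$$|a-\tilde a|>\tfrac12\omega(\tau)(|b|+|\tilde b|).$$
Their directions $\xi(\tau)$ and $\tilde\xi(\tau)$ are eventually $C^1$. Apply (3) to both curves, with $\tau$ as the parameter:
$$a+\langle b,\xi'\rangle=c'=\tilde a+\langle\tilde b,\tilde\xi'\rangle .$$
Hence $|a-\tilde a|\le(|\xi'|+|\tilde\xi'|)(|b|+|\tilde b|)$ almost everywhere. Comparing the two inequalities shows that $|b|+|\tilde b|>0$ and $\omega\le2(|\xi'|+|\tilde\xi'|)$.

The right side is integrable by Lemma D.2(a). Being monotone and integrable, $\omega$ tends to zero, so it is eventually at most $\frac12$. ∎

**Lemma C.3 (Planar bound).** *Let $E_\eta\subset\mathbb R\times[-1/\eta,1/\eta]$, for $\eta>0$, be a definable family. Assign to each $(c,\tau)\in E_\eta$, definably in $(\eta,c,\tau)$, a state over it with quantities $\xi_0,a_0,b_0$, and a number $\varrho>0$ with $\varrho\ge|b_0|$. There is $C$, independent of $\eta$, with the following property.*

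*Let $\Gamma=(c,\tau)$ be any absolutely continuous curve on a compact interval, with $c$ nondecreasing. If $g$ is integrable and $g\le(\dot c-a_0\dot\tau)/\varrho$ almost everywhere on $\{\Gamma\in E_\eta\}$, then*
$$\int_{\{\Gamma\in E_\eta\}}g\,ds\le C.$$

*Proof.* Put $\alpha=(dc-a_0\,d\tau)/\varrho$ and $\beta=b_0/\varrho$, so that $|\beta|\le1$. Partition $E_\eta$ as in Lemma D.1(c), with $\xi_0,a_0,b_0,\varrho$ of class $C^2$ on each graph and band. The number of pieces is bounded independently of $\eta$, so it suffices to treat one piece.

We use repeatedly that two absolutely continuous functions have equal derivatives almost everywhere on the set where they agree.

Apply (3) to $e^\tau\xi_0(c,\tau)$ along a one-dimensional piece, or along the coordinate lines of a band. This gives
$$\alpha=\langle\beta,d\xi_0\rangle \tag{11}$$
on tangent vectors to the piece. The identity holds first almost everywhere, and then everywhere by continuity.

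*Pieces in a line $\{c=\mathrm{const}\}$.* If the piece is a point, then $\dot\Gamma=0$ at almost every time spent there. If it is an open segment, note that the times spent on the line form an interval. On each compact subsegment, (11) has a $C^1$ primitive whose oscillation is at most $C$, by Lemma D.2(a). Extend this primitive by constants to the whole line. Its composition with $\Gamma$ shows that $\int\alpha(\dot\Gamma)\,ds\le C$ over the times spent in the subsegment. Exhaust the segment and apply dominated convergence to $g$.

*Graphs $\{\tau=\psi(c)\}$.* At almost every time spent on the graph, $\dot\tau=\psi'(c)\dot c$. Since $c$ is nondecreasing, (11) and Lemma D.2(a) give
$$\int_{\{\Gamma\in\operatorname{graph}\psi\}}|\alpha(\dot\Gamma)|\,ds\le\int\Big|\frac d{dc}\,\xi_0(c,\psi(c))\Big|\,dc\le C. \tag{12}$$

*Bands $D=\{c\in I,\ \psi_-(c)<\tau<\psi_+(c)\}$.* Write $\alpha=P\,dc+Q\,d\tau$. By (11),
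$$\partial_\tau P-\partial_cQ=\sum_{l=1}^n\big(\partial_\tau\beta_l\,\partial_c\xi_{0,l}-\partial_c\beta_l\,\partial_\tau\xi_{0,l}\big).$$
Each summand is the Jacobian of a definable map into $[-1,1]^2$. Lemma D.2(b) gives
$$\iint_D|\partial_\tau P-\partial_cQ|\,dc\,d\tau\le C. \tag{13}$$

Fix a compact interval $I'\subset I$ and $0<\delta<\frac12$. Put
$$\phi_\pm=\psi_\pm\mp\delta(\psi_+-\psi_-),\qquad D'=\{c\in I',\ \phi_-(c)<\tau<\phi_+(c)\},$$
$$\Phi(c,\tau)=\int_{\phi_-(c)}^\tau Q(c,u)\,du .$$
The function $\Phi$ is $C^1$; it need not be definable. Since $|Q|\le|\partial_\tau\xi_0|$, Lemma D.2(a) gives $|\Phi|\le C$. Differentiating under the integral sign shows that $\alpha=d\Phi+e\,dc$, where
$$e(c,\tau)=(P+Q\phi_-')(c,\phi_-(c))+\int_{\phi_-(c)}^\tau(\partial_\tau P-\partial_cQ)(c,u)\,du .$$
The first term has absolute value at most $|\frac d{dc}\xi_0(c,\phi_-(c))|$. By Lemma D.2(a) and (13), $|e(c,\tau)|\le\bar e(c)$ for a function with $\int_I\bar e\,dc\le C$. These constants are uniform in $\eta$ and $\delta$, because both are parameters of the definable families involved.

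The times with $c(s)\in I'$ form an interval. On it, let $\tilde\Gamma$ be obtained from $\Gamma$ by clamping $\tau(s)$ to $[\phi_-(c(s)),\phi_+(c(s))]$. This curve is absolutely continuous and lies in a compact subset of $D$. Since $\dot c\ge0$,
$$\int\alpha(\dot{\tilde\Gamma})\,ds\le2\sup|\Phi|+\int_I\bar e\,dc\le C .$$
When $\Gamma\in D'$ the two curves agree. At the other times $\tilde\Gamma$ lies on the graph of $\phi_-$ or $\phi_+$, and those times contribute at most $C$ in absolute value, as in (12). Hence $\int_{\{\Gamma\in D'\}}g\,ds\le C$. Let $I'\uparrow I$ and $\delta\downarrow0$, and use dominated convergence. ∎

The last two lemmas use Assumption 3.2. Write $r=|\theta|$ and $F=\log(1/\mathcal E)$. Set
$$A_i=\frac1{m_i}\sum_{k\in S_i}e^{-q_{ik}},\qquad B_i=\frac1{m_i}\sum_{k\notin S_i}e^{-q_{ik}}.$$
Jensen's inequality gives $A_i\ge1$. Then $\mathcal E=T+U$, where the tie error and the separation error are
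$$T=\frac1N\sum_im_i\log A_i\ge0,\qquad U=\frac1N\sum_im_i\log\Big(1+\frac{B_i}{A_i}\Big)>0 .$$

**Lemma C.4 (Estimates near the infimum).** *If $\mathcal E(\theta)$ is small enough, then $r\ge1$, $q_{\min}\ge1$, and:*

*(a) $|q_{ik}|\le C$ for $k\in S_i$, $\ e^{-q_{\min}}/C\le U\le Ce^{-q_{\min}}$, and $F\le q_{\min}+C\le Cr^L$.*

*(b) Every $w\in\partial U(\theta)$ satisfies $|w|\le Cr^{L-1}U$.*

*(c) Every $v\in\partial\mathcal E(\theta)$ satisfies*
$$L(q_{\min}-C)U-CT\ \le\ -\langle v,\theta\rangle\ \le\ Cq_{\min}e^{-q_{\min}}\ \le\ Cr^L\mathcal E .$$

*Proof.* If $\mathcal E<1$, then $A_i+B_i\le e^N$. The gaps with $k\in S_i$ are bounded below and sum to zero, so they are bounded. The two bounds on $U$ follow because $A_i$ and $B_i/A_i$ are bounded. Homogeneity gives $|q|\le Cr^L$. Together with $U\le\mathcal E$, this proves (a) and shows that $q_{\min}$ and $r$ are large when $\mathcal E$ is small.

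The partial derivatives of $U$ with respect to $q$ are $O(e^{-q_{\min}})$, and $q$ has local Lipschitz constant at most $Cr^{L-1}$. This proves (b).

For (c), Lemma D.3 gives
$$-\langle v,\theta\rangle=\frac LN\sum_{i,k}\frac{q_{ik}e^{-q_{ik}}}{A_i+B_i}.$$
For the terms with $k\in S_i$, use
$$\sum_{k\in S_i}q_{ik}e^{-q_{ik}}=\sum_{k\in S_i}q_{ik}(e^{-q_{ik}}-1),\qquad A_i-1=\frac1{m_i}\sum_{k\in S_i}(e^{-q_{ik}}-1+q_{ik}).$$
The first sum is nonpositive, and both expressions are comparable in size to $\sum_{k\in S_i}q_{ik}^2$. So these terms contribute an amount in $[-CT,0]$.

The other terms contribute at most $Cq_{\min}e^{-q_{\min}}$, since $xe^{-x}$ decreases on $[1,\infty)$. For the lower bound, apply $x/(1+x)\ge(1-x)\log(1+x)$ with $x=B_i/A_i$. Their contribution is at least $Lq_{\min}(1-Ce^{-q_{\min}})U\ge L(q_{\min}-C)U$. ∎

**Lemma C.5 (Negligible ties or a large gradient).** *There are $\varepsilon_0,p,C_1>0$ such that Lemma C.4 applies throughout $\mathcal T$, and all $\theta\in\mathcal T$ and $v\in\partial\mathcal E(\theta)$ satisfy:*

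*(a) If $|v|\le r^L\mathcal E$, then $T\le r^{-L}\mathcal E$.*

*(b) $r|v|\ge L(F-C_1)\mathcal E$ and $L(F-C_1)\ge p$.*

*Proof.* Where $T<1$, the gaps with $k\in S_i$ lie in a fixed compact box. There $T$ is a restricted analytic function of a semialgebraic map. So the family
$$\Sigma_r=\{T(\theta):\ |\theta|=r,\ \ 0<T(\theta)<1,\ \ |w|\le2r^{2L}T(\theta)\text{ for some }w\in\partial T(\theta)\}$$
is definable in $\mathbb R_{\rm an}$.

Suppose that $\Sigma_r$ accumulates at $0$ for some $r$. It then contains an interval $(0,u_0)$. Definable choice and the chain rule give a curve on the sphere of radius $r$ with $T(\theta(u))=u$ and $1\le2r^{2L}u\,|\theta'(u)|$ almost everywhere. This curve has infinite length, contradicting Lemma D.2(a).

Therefore $\inf(\Sigma_r\cup\{1\})>0$ for every $r$. By Lemma D.1(e), this infimum is at least $r^{-p}$ for some $p>0$ and all large $r$. Taking $\varepsilon_0$ small makes $r$ and $F$ as large as needed throughout $\mathcal T$.

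To prove (a), suppose that $|v|\le r^L\mathcal E$ but $T>r^{-L}\mathcal E$. The sum rule and Lemma C.4(b) give $w\in\partial T(\theta)$ with
$$|w|\le r^L\mathcal E+Cr^{L-1}\mathcal E\le2r^{2L}T .$$
Hence $T\in\Sigma_r$, and $T\ge r^{-p}>\mathcal E$. This contradicts $T\le\mathcal E$.

For (b), suppose first that $|v|>r^L\mathcal E$. Then $r|v|/\mathcal E>r^{L+1}\ge LF$ by Lemma C.4(a). Otherwise, part (a) and Lemma C.4(c) give
$$\frac{r|v|}{\mathcal E}\ge-\frac{\langle v,\theta\rangle}{\mathcal E}\ge L(F-C)(1-r^{-L})-C\ge L(F-C_1),$$
using $F\le Cr^L$. Finally, decrease $\varepsilon_0$ so that $L(F-C_1)\ge p$. ∎

## Appendix D. Standard Tool Lemmas from Prior Work

A family of sets or maps is *definable* if it is definable jointly in its parameters. Anything described by a first-order formula in definable sets is definable. This includes infima, derivatives and, by Carathéodory's theorem, the graph of the Clarke subdifferential.

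**Lemma D.1 (van den Dries, 1998; van den Dries and Miller, 1996).**

*(a) A definable function of one variable is $C^1$ and monotone on each of finitely many intervals, which cover all but finitely many points of its domain.*

*(b) Every definable family of nonempty sets has a definable selection.*

*(c) Given a definable family of maps on sets $E_\eta\subset\mathbb R^2$, each $E_\eta$ can be partitioned into a bounded number of cells, which form definable families. Each cell is a point, an open segment in a line $\{c=\mathrm{const}\}$, a $C^2$ graph over an open $c$-interval, or an open band between two such graphs (or $\pm\infty$). The maps are $C^2$ on each cell.*

*(d) In a definable family, the discrete members are finite and have bounded cardinality.*

*(e) The structure $\mathbb R_{\rm an}$ generated by restricted analytic functions is o-minimal. Every function of one variable definable in it is $O(r^p)$ as $r\to\infty$, for some $p$.*

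**Lemma D.2 (Length and area).**

*(a) For a definable family of maps $\gamma$ from subsets of $\mathbb R$ into a fixed bounded set, $\int|\gamma'|$ is uniformly bounded.*

*(b) For a definable family of $C^1$ maps $G$ from open subsets of $\mathbb R^2$ into $[-1,1]^2$, $\iint|\det DG|$ is uniformly bounded.*

*Proof.* By Lemma D.1(a) and (d), each coordinate of $\gamma$ is $C^1$ and monotone on a bounded number of intervals covering all but finitely many points. This gives (a).

On $\{\det DG\ne0\}$ the fibres of $G$ are discrete, so they have bounded cardinality. The area formula gives (b). ∎

**Lemma D.3 (Clarke, 1983; Davis et al., 2020, Theorem 5.8).** *Let $f$ be locally Lipschitz and definable, and let $\theta$ be a locally absolutely continuous curve in its domain. For almost every $t$,*
$$(f\circ\theta)'(t)=\langle v,\theta'(t)\rangle\quad\text{for all }v\in\partial f(\theta(t)).$$

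*For locally Lipschitz maps, $\partial$ is nonempty, locally bounded and has closed graph. It satisfies $\partial(-f)=-\partial f$ and $\partial(f_1+f_2)\subset\partial f_1+\partial f_2$. If $g$ is $C^1$, then*
$$\partial(g\circ q)(\theta)\subset\{J^\top\nabla g(q(\theta)):J\in\partial q(\theta)\}.$$

*If $q$ is positively homogeneous of degree $L$, then $\partial q(s\theta)=s^{L-1}\partial q(\theta)$ for $s>0$, and $J\theta=Lq(\theta)$ for every $J\in\partial q(\theta)$.*

The last two identities hold at points of differentiability and pass to limits and convex hulls.
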